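# Similarity of Logic Programs Is Decidable under Structural Recursion with Addition, Multiplication and Ackermann's Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of analogical logic program synthesis of Sadohara and Haraguchi, a target program is similar to a source program if an abstraction mapping turns its ground inference steps into steps that the source supports. They left open whether this can be decided over an infinite Herbrand base. We prove decidability for every mapping defined by structural recursion, with finite-state case distinctions, from term constructors, composition and iteration of one-hole contexts, addition, multiplication, and the two-argument Ackermann function with base 2. Adding maximum, minimum or predecessor makes the problem undecidable, already for two fixed programs. The proof rests on an effective analogue of Hilbert's basis theorem for equations in addition, multiplication and Ackermann's function over the natural numbers. It also decides whether two structural recursions with these operations are equivalent.

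## 1 Introduction

Analogical Logic Program Synthesis (ALPS) looks for a program that fits given examples and resembles a given source program. Sadohara and Haraguchi [15] made resemblance precise through *abstraction mappings* from the ground atoms of the target to those of the source. They wanted similarity to depend on how atoms are explained, and not on surface syntax. They left open whether it can be decided when the Herbrand base is infinite. They gave a decision procedure for mappings that rename symbols and permute or delete arguments. For those mappings similarity reduces to θ-subsumption, so it is syntactic again.

A common explanation structure may become visible only after some computation. Consider

$$
\mathit{count}=\left\{\begin{array}{l}
\texttt{count([])}\leftarrow\\
\texttt{count([[]|S])}\leftarrow\texttt{count(S)}\\
\texttt{count([[[]|T]|S])}\leftarrow\texttt{count([T,T|S])}
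\end{array}\right\}
$$

and

$$
\mathit{countdown}=\left\{\begin{array}{l}
\texttt{nn(0)}\leftarrow\\
\texttt{nn(s(X))}\leftarrow\texttt{nn(X)}\\
\texttt{nn(X)}\leftarrow\texttt{nn(X)}
\end{array}\right\}.
$$

Put $\mathrm{val}([t|u])=2^{\mathrm{val}(t)}+\mathrm{val}(u)$, and let val be 0 on other terms. If $\texttt{count}(t)$ is mapped to $\texttt{nn}(\texttt{s}^{\mathrm{val}(t)}(\texttt{0}))$, every step of the first program becomes a step of the second. No renaming of symbols gives this mapping, whose values grow like towers of exponentials.

We study the following problem.

**Given**

- a source program $P$ and a target program $Q$, and
- a definition by structural recursion of an abstraction mapping $\phi$,

**Decide** whether $Q$ is similar to $P$ w.r.t. $\phi$.

The answer depends on the operations that the recursion may use. With maximum, minimum or predecessor the problem is undecidable (Theorem 4). This follows quickly from known results. Our main result is that it is decidable for the *arithmetical* mappings of Definition 3 (Theorem 12). Their numerical operations are addition, multiplication and $(k,n)\mapsto 2\uparrow^{k+1}n$, where both $k$ and $n$ may be computed values. If similarity fails, it fails on a ground clause of computably bounded height. The bound does not depend on the numerical constants in $\phi$.

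Later work on similar logic programs has treated the refutation of unsuitable similarities [16] and other syntactic notions [2]. The closest results to ours concern transducers. Following the solution of Ehrenfeucht's conjecture [1], Hilbert's basis theorem was used to decide equivalence of top-down tree-to-string transducers [17] and of polynomial automata [4]. That method needs polynomial updates. The extension of polynomial registers by substitution is undecidable [5]. For real exponential functions there are analytic finiteness theorems [11, 19], and identities without recursion are decidable [13]. These results concern functions bounded by a fixed tower of exponentials, which excludes even the second row of Ackermann's function.

We prove the finiteness theorem that the whole function needs (Theorem 9). Several ingredients have earlier sources:

- Obtaining bounds from nonstandard models follows [9].
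- Exploiting the sparseness of fast-growing sequences follows [8, 18].
- Isolating finitely many coincidences by minimizing a difference of dimensions is Hrushovski's idea [10], applied to exponentiation by Zilber [20].
- Normal forms for Ackermann values occur in [3], and our shortening of walks is modelled on Britton's lemma [6].

Firstly we define the mappings and show what cannot be added to them. Secondly we give the finiteness theorem, and finally the decision algorithm. All proofs are in the appendix.

## 2 Preliminaries

We use the setting of [15]. A program is a finite set of definite clauses over a finite vocabulary. Ground terms may also contain *special constants*, of which there are infinitely many and which occur in no program. $\mathrm B(P)$ is the Herbrand base of $P$. The head of a clause $C$ is $\mathrm{He}(C)$ and its set of body atoms is $\mathrm{Bo}(C)$. An abstraction mapping is a partial mapping $\phi:\mathrm B(Q)\to\mathrm B(P)$, with domain $\mathcal D(\phi)$. When $\phi$ is applied to a set, atoms outside its domain are dropped.

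We take the characterization in [15, Proposition 6] as the definition of similarity.

**Definition 1.** A ground instance $C$ of a clause of $Q$ is *bad* if $\mathrm{He}(C)\in\mathcal D(\phi)$ and no ground instance $D$ of a clause of $P$ satisfies $\mathrm{He}(D)=\phi(\mathrm{He}(C))$ and $\mathrm{Bo}(D)\subseteq\phi(\mathrm{Bo}(C))$. $Q$ is *similar to $P$ w.r.t. $\phi$* iff there is no bad instance.

*Ackermann's function* $A(k,n)=A_k(n)$ is defined by

$$A_0(n)=2^n,\qquad A_{k+1}(0)=1,\qquad A_{k+1}(n+1)=A_k(A_{k+1}(n)).$$

We also write $\exp$ for $A_0$, and logarithms have base 2. The range of $A_k$ is $\mathrm{Rg}_k$. The elements of $\mathrm{Rg}_1$ are called *towers*. The following facts are proved by induction.

- $A_k$ is strictly increasing and its first three values are $1,2,4$.
- $A_{k+1}(n)\ge A_k(n)$ and $A_k(3)>k$.
- $\mathrm{Rg}_{k+1}\subseteq\mathrm{Rg}_k$. For $n\ge1$, $A_k(n)\in\mathrm{Rg}_{k+1}$ iff $n\in\mathrm{Rg}_{k+1}$.

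So every tower $z>4$ has a unique *normal form* $(l,p)$, with $z=A_l(p)$ and $p\notin\mathrm{Rg}_{l+1}$. Here $l\ge1$, $p\ge3$, and $p\le n$ whenever $z=A_k(n)$.

A *numerical term* is built from variables and constants by $+$, $\cdot$ and $A$. An *equation* is an equality of two numerical terms. In its *size*, each constant counts as one symbol.

We represent an integer as a difference of natural numbers, and a rational as a quotient of integers. Ring operations, division by a nonzero rational, and $z\mapsto2^z$ for integers $z$ are then computed on representations by numerical terms. A conjunction or disjunction of equations is one equation, by taking a sum of squares or a product.

## 3 Recursively Defined Similarities

Our mappings compute with three sorts of values: natural numbers, ground terms of the source vocabulary, and *contexts*. A context is a ground term with exactly one occurrence of a hole $\square$.

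**Definition 2.** An *expression* is built from variables, respecting sorts, by the following operations.

1. Numerals, $m+n$, $m\cdot n$ and $A(m,n)$.
2. The hole $\square$, and $f(v_1,\dots,v_a)$, where $f$ is a function symbol of the source and the $v_i$ are terms, except that one may be a context.
3. $K[v]$, which fills the hole of the context $K$ with a term or context $v$.
4. $K^n$, where $K^0=\square$ and $K^{n+1}=K[K^n]$.

**Definition 3.** An *arithmetical abstraction mapping* has a finite set of *states* and a finite list of *measures*, each of a fixed sort. It is given by the following rules.

1. The state of a target term $f(t_1,\dots,t_a)$ is determined by $f$ and the states of the $t_i$. For each $f$ and each tuple of states, each measure of this term is given by an expression in the measures of the $t_i$.
2. All special constants $c$ have the same state. Their measures are given by common expressions, which may mention $c$ as a term.
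3. For each target predicate $p$ and each tuple of states of $t_1,\dots,t_a$, either $\phi(p(t_1,\dots,t_a))$ is undefined, or it is an atom $q(e_1,\dots,e_b)$, where the $e_i$ are expressions in the measures of the $t_i$.

The *size* of $(P,Q,\phi)$ is the number of symbols in the programs and these rules, each numeral counting as one.

The symbol-abstraction mappings of [15] have one state and one measure. Deterministic top-down transducers with regular look-ahead are also included, with strings represented as contexts of unary symbols. So are polynomial automata.

*Example 1.* The mapping in the introduction has one measure, and its output is $\texttt{nn}(\texttt{s}(\square)^{\mathrm{val}(t)}[\texttt0])$. Add a function symbol $\texttt a$ with $\mathrm{val}(\texttt a(t,u))=A(\mathrm{val}(t),\mathrm{val}(u))$. Then *count* remains similar to *countdown* after adding

$$\texttt{count([a([[]|K],[[]|N])|S])}\leftarrow\texttt{count([a(K,a([[]|K],N))|S])}.$$

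*Example 2.* Let *natural-number* consist of the first two clauses of *countdown*. As in [15], let

$$
\mathit{reverse}=\left\{\begin{array}{l}
\texttt{rev([],[])}\leftarrow\\
\texttt{rev([A|X],Y)}\leftarrow\texttt{rev(X,Z),append(Z,[A],Y)}
\end{array}\right\}.
$$

Given numerical measures $f$ and $g$, map $\texttt{rev}(x,y)$ to $\texttt{nn}(\texttt s^{f(y)+1}(\texttt0))$ if $x\ne\texttt{[]}$, and leave it unmapped otherwise. Map $\texttt{append}(z,w,y)$ to $\texttt{nn}(\texttt s^{g(y)}(\texttt0))$. Then *reverse* is similar to *natural-number* iff $f=g$. For necessity, take $\texttt X=\texttt{[]}$ in the second clause. Thus deciding similarity includes deciding identities between different recursions.

**Theorem 4.** *Let $Q$ be* reverse *and $P$ be* natural-number.

1. *If maximum or minimum is added to Definition 2, similarity is undecidable. This holds even when the only other numerical operations are $0$ and successor.*
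2. *If the predecessor $n\mapsto\max(n-1,0)$ is added, similarity is undecidable.*
3. *Without any added operation, similarity has no primitive recursive decision procedure.*

## 4 A Finiteness Theorem for Decidability

A smallest bad instance will give a sequence of the following kind.

**Definition 5.** A *triangular sequence* in $d$ variables consists of equations $e_0,e_1,\dots$ and $d$-tuples $x_0,x_1,\dots$ such that $x_j$ satisfies $e_i$ whenever $i<j$, but $x_i$ does not satisfy $e_i$.

To get a computable bound on its length, we exclude infinite triangular sequences in every model of a fixed, effectively axiomatized theory.

We first extend each $A_k$ to a bijection $\hat A_k$ of the rationals. Let $\hat A_0(t)=t+1$ for $t\le0$, and interpolate $2^n$ linearly for $t\ge0$. Put

$$\hat A_{k+1}(t+i)=\hat A_k^{\,i}(t+1)\qquad(0\le t<1,\ i\in\mathbb Z).$$

By induction, $\hat A_k$ is an increasing bijection with $\hat A_k(t)\ge t+1$, and equality holds for $t\le1$. Indeed, the intervals $\hat A_k^{\,i}([1,2))$ then partition the rationals. Moreover $\hat A_k$ extends $A_k$, and

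$$\hat A_{k+1}(t+1)=\hat A_k(\hat A_{k+1}(t)).\tag{1}$$

Let $T$ be Peano arithmetic in a language with symbols for $A$ and for $\hat A$ on coded rationals. Its additional axioms are the recursion equations of $A$, equation (1), and the statement that each $\hat A_k$ is a bijection extending $A_k$. This theory is true in $\mathbb N$.

Fix a model $M$ of $T$ and tuples $x_0,x_1,\dots\in M^d$. Let $\mathcal U$ be a nonprincipal ultrafilter on the set of indices. Let $M^*$ be the ultrapower, and let $x$ be the tuple represented by $(x_j)$. "Almost all $j$" refers to $\mathcal U$.

Elements of $M$ are *old*, and other elements of $M^*$ are *new*. An element definable from old elements is old. Two elements are *near* if they differ by a standard integer. A new tower $w$ is near no other tower, and $\log w$ is again a new tower. The *level* of $w$ consists of the towers obtained from it by finitely many applications of $\exp$ or $\log$.

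For a finite set $W$ of new towers, let $\langle W\rangle$ be the least set which

- contains $M$, $W$ and the coordinates of $x$,
- is closed under $+$, $\cdot$ and $\exp$, and
- contains every new tower near one of its elements.

A *homomorphism* $\langle W\rangle\to M$ fixes $M$ and preserves $+$, $\cdot$ and $\exp$. It is determined by its values on $x$ and $W$. The next lemma says that, outside finitely many levels, towers can be given values freely.

**Lemma 6.** *There are a finite set $W_0$ of new towers of distinct levels, sequences $(w_j)$ representing its elements $w$, and $J_0\in\mathcal U$, such that the following hold for every finite set $W\supseteq W_0$ of new towers.*

1. *Every new tower in $\langle W\rangle$ has the level of an element of $W$.*
2. *Let $j\in J_0$ and $\theta:W\to\{2^a\mid a\in M\}$. Suppose $\theta$ is* coherent, *meaning that $\theta(w)=w_j$ for $w\in W_0$, and $\theta(w')=\exp^c(\theta(w))$ whenever $w,w'\in W$ and $w'=\exp^c(w)$ with $c$ standard. Then $\theta$ extends to a homomorphism $h:\langle W\rangle\to M$ with $h(x)=x_j$.*

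Different applications of $A$ can produce towers of the same level. We control these coincidences by walks.

**Definition 7.** A *link* is a triple $(k,n,v)$ in $M^*$ such that $n\ge3$, $v=A_k(n)$ is a tower, and $k,n$ are not both old. We call $k$ its *index* and $n$ its *argument*. A *walk* is a finite sequence of steps in $M^*$. Each step is a *shift* by a standard integer, or crosses a link from $n$ to $v$ or back.

Suppose the indices of the walk lie in a set $S\subseteq M^*$ closed under successor, and $\kappa:S\to M$ satisfies $\kappa(k+1)=\kappa(k)+1$. The *transport* of the walk is the bijection of the rationals of $M$ obtained by performing the same shifts, and applying $\hat A_{\kappa(k)}$ or its inverse when a link of index $k$ is crossed forwards or backwards.

**Lemma 8.** *Consider a walk from $a$ to $b$.*

1. *If neither $a$ nor $b$ is near a new tower, then they are both old or they are near each other.*
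2. *If $a$ and $b$ are old, the transport sends $a$ to $b$.*
3. *If $a=b$ and no old element is visited, the transport is the identity.*

Part 1 bounds the number of coincidences that are not forced by earlier ones. Parts 2 and 3 show that the forced ones survive the passage from $x$ to $x_j$. Together with Lemma 6 they give the finiteness theorem.

**Theorem 9.** *No model $M$ of $T$ has an infinite triangular sequence in finitely many variables, even if the equations have arbitrary constants from $M$.*

In particular, over $\mathbb N$ every system of equations in finitely many variables is equivalent to a finite subsystem. Otherwise one could choose a triangular sequence from it.

**Corollary 10.** *From $d$ and an algorithm for a total function $\gamma$, one can compute $L$ such that $\mathbb N$ has no triangular sequence of length $L$ in $d$ variables in which each $e_i$ has size at most $\gamma(i)$.*

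## 5 Decision Algorithm

The next lemma translates ground instances into numbers.

**Lemma 11.** *From $s$ one can compute $c$ and $d$ with the following property. Let $(P,Q,\phi)$ have size at most $s$, with $\phi$ arithmetical, and fix finitely many special constants. Each ground target term using only these special constants can be given a* type *in $\{1,\dots,c\}$ and a* vector *in $\mathbb N^d$ such that:*

1. *The symbol $f$ and the types of $t_1,\dots,t_a$ determine the type of $f(t_1,\dots,t_a)$. They also determine numerical terms of size at most $c$ which compute its vector from the vectors of the $t_i$.*
2. *A clause of $Q$ and the types of the terms substituted for its variables determine an equation of size at most $c$ in their vectors. It holds iff the instance is not bad.*

**Theorem 12.** *There is a computable function $N$ with the following property. If $\phi$ is arithmetical, $(P,Q,\phi)$ has size at most $s$, and a bad instance exists, then there is one in which every variable is replaced by a term of height less than $N(s)$. Hence similarity w.r.t. a given arithmetical abstraction mapping is decidable.*

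**Algorithm 1**

1. Compute the size $s$ of $(P,Q,\phi)$.
2. Compute $N(s)$, using the proof search of Corollary 10.
3. List, up to renaming of special constants, the instances of clauses of $Q$ by ground terms of height less than $N(s)$.
4. Evaluate $\phi$ on each of them. If one is bad, output it. Otherwise output "similar".

An ALPS system can apply this algorithm to single clauses. So the set of clauses admitted by a source program and an arithmetical mapping is decidable. The bound also shows that finitely many examples determine the mapping itself.

**Corollary 13.** *There is a computable function $N'$ such that two arithmetical abstraction mappings of size at most $s$, over the same vocabularies, are equal if they agree on all atoms whose arguments have height less than $N'(s)$. Agreement includes being undefined together. In particular, their equality is decidable.*

Given a size bound, a learner can therefore ask for the values on these atoms, up to renaming of special constants. It then enumerates mappings within the size bound and stops at the first that fits. The result is correct, although the numerals were not bounded in advance.

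## 6 Concluding Remarks

We have answered the decidability question of [15] negatively in general, and positively for arithmetical mappings. The boundary is not one of growth: Ackermann's function keeps similarity decidable, while maximum and predecessor do not.

The algorithm finds its bound by proof search, and we give no upper bound on its running time. The proof uses the fact that all values of $A$ are powers of the same base. It does not cover $m^n$ with a variable base, factorials, or contexts that copy their hole. It also takes the mapping as given, and does not decide whether a suitable mapping exists.

## A Appendix

**Proof of Theorem 4.** By Example 2 it suffices to consider equality of two numerical measures $f,g$. Read a term as a word over $\{0,\dots,a\}$. The word of $[t|u]$ is the word of $u$ followed by the letter $\min(a,\text{length of }t)$, and every other term gives the empty word. States can recognize these letters, and every word occurs.

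(1) Equivalence of min-plus automata with natural weights is undecidable [12]. The same holds for max-plus, by replacing each weight $w$ with $c-w$ for a large $c$. For each state of such an automaton, let a measure hold the best weight of a run ending there. Our states record which automaton states are reachable. Let $f$ be 0 if there is no accepting run, and one more than the best accepting weight otherwise. Define $g$ likewise from a second automaton.

(2) Read the letters as instructions of a two-counter machine [14], each with the branch it takes. States check the control flow, and two measures hold the counters. An integer flag starts at 1. For a tested counter $n$, put $b=n-\mathrm{pred}(n)$. Multiply the flag by $b$ on a nonzero branch and by $1-b$ on a zero branch. Let $f-g$ be the flag if the control flow is legal and ends by halting, and 0 otherwise. Then $f\ne g$ iff the machine halts.

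(3) Zeroness of polynomial automata over the rationals is not primitive recursive [4]. Represent their registers as in Section 2, and let $f-g$ be the numerator of the output. □

**Proof of Lemma 6.** Let $Z$ and $Z^*$ be the rings of integers of $M$ and $M^*$. Let $F$ be the real closure of the fraction field of $Z$. We work in the ultrapower of $F$. Let $E$ and $E^*$ consist of the quotients of elements of $Z$ and $Z^*$ by standard positive integers. Using positive roots, $e\mapsto2^e$ is an injective homomorphism on $E^*$ and maps $E$ into $F$.

*Step 1: independence of powers.* We claim that powers $2^e$ with exponents in distinct cosets of $E$ are linearly independent over $F$.

Every nonzero $a\in F$ has absolute value within a standard factor of some $2^f$ with $f\in E$. For fractions this follows by taking integer logarithms. It passes to the real closure, whose group of archimedean classes is the divisible hull. So the nonzero terms of a sum $\sum a_i2^{e_i}$ are within standard factors of powers $2^{e_i+f_i}$. Two of these exponents differ by an element of $E^*\setminus E$. Such an element is infinite, since the finite elements of $E^*$ are standard rationals. Hence one term dominates the others, which proves the claim.

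A new tower is not in $E$. Distinct new towers $e>e'$ are incongruent modulo $E$. Otherwise $e-e'$ would be old, and so would $e$, which is the least power of two that is at least $e-e'$. Since the logarithm of a new tower is a new tower, the claim shows that 1 and the new towers are linearly independent over $F$.

*Step 2: the tuple $x$.* Consider the ideal of polynomials over the field $F(2^{E^*})$ that vanish at $x$. Choose a finite Gröbner basis $g_1,\dots,g_m$ [7], with coefficients in $F[2^{E^*}]$. Let $b$ be the product of its leading coefficients. Choose a $\mathbb Q$-space $\Gamma_0\supseteq E$, of finite dimension over $E$, containing all exponents in these coefficients.

From now on a *space* is a $\mathbb Q$-space $\Gamma$ with $\Gamma_0\subseteq\Gamma\subseteq E^*$ and $\dim\Gamma/E$ finite. Put $R(\Gamma)=F[2^\Gamma][x]$. For every polynomial $f$ over $F[2^\Gamma]$, division gives

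$$b^nf=\sum q_ig_i+\rho\tag{2}$$

over $F[2^\Gamma]$, where $\rho$ contains only monomials reduced modulo the basis. At $x$, these monomials are linearly independent over $F(2^{E^*})$. This has two consequences.

(I) *Powers $2^e$ with exponents in distinct cosets of $\Gamma$ are linearly independent over $R(\Gamma)$.* Given a relation, multiply it by a power of $b$, apply (2), compare coefficients of reduced monomials, and use Step 1. In particular, $2^e\in R(\Gamma)$ implies $e\in\Gamma$.

(II) Let $\eta:\Gamma\to E$ be $\mathbb Q$-linear and fix $E$. By Step 1, $2^e\mapsto2^{\eta(e)}$ defines an $F$-algebra homomorphism on $F[2^\Gamma]$. Suppose that it does not send $b$ to zero, and that the images of the $g_i$ vanish at $x_j$. Then it extends to $h:R(\Gamma)\to F$ with $h(x)=x_j$, because $f(x)=0$ forces $\rho=0$ in (2). These hypotheses concern only the restriction of $\eta$ to $\Gamma_0$.

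*Step 3: a dimension count.* Put $X(\Gamma)=\Gamma\cap R(\Gamma)$. By Step 1, $2^\Gamma$ contains only finitely many new towers. Let $\lambda(\Gamma)$ be the number of their levels, and put

$$\delta(\Gamma)=\dim\Gamma/X(\Gamma)-\lambda(\Gamma).$$

We show $\delta(\Gamma)\ge0$. In each of these levels take the least tower $w_i\in2^\Gamma$, and write $\log w_i=2^{e_i}$. Then $\log w_i\in\Gamma$, and $e_i\notin\Gamma$ by minimality. Suppose $\sum c_i2^{e_i}\in R(\Gamma)$ with rational $c_i$. By (I), the part of the sum belonging to each coset of $\Gamma$ vanishes. Since new towers are independent, all $c_i$ are zero. So the elements $\log w_i$ are independent modulo $X(\Gamma)$.

Call a space *tight* if it minimizes $\delta$, and fix a tight space $\Gamma_1$. Let $W_0$ consist of the least towers of $2^{\Gamma_1}$ in its $\lambda(\Gamma_1)$ levels.

Choose a basis of $\Gamma_1$ modulo $E$ inside $Z^*$, together with representing sequences. Their $j$-th terms define a linear map $\eta_j:\Gamma_1\to E$ fixing $E$. For almost all $j$, (II) gives a homomorphism $h_j$, and $h_j=\eta_j$ on $X(\Gamma_1)$. This holds because only finitely many conditions are involved, each true in the ultrapower. Let $J_0$ be the set of these $j$. For $w\in W_0$ and $j\in J_0$ put $w_j=h_j(w)$.

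*Step 4: extension.* Let $\Gamma\supseteq\Gamma_1$ be tight. Call a linear extension $\eta:\Gamma\to E$ of $\eta_j$ *consistent* if its homomorphism $h$ agrees with it on $X(\Gamma)$. Let $e\in E^*\setminus\Gamma$ and $\Gamma'=\Gamma+\mathbb Qe$. We use three kinds of extension.

- (a) $e\in R(\Gamma)$. Then $X(\Gamma')\supseteq X(\Gamma)\oplus\mathbb Qe$.
- (b) $2^e$ is a new tower whose level does not meet $2^\Gamma$. Then $\lambda(\Gamma')\ge\lambda(\Gamma)+1$.
- (c) $2^e\in\Gamma$. Then $X(\Gamma')\supseteq X(\Gamma)\oplus\mathbb Q2^e$, by (I).

In each case $\delta(\Gamma')\le\delta(\Gamma)$. Hence $\Gamma'$ is tight, and the stated increase is the only increase of $X$ or $\lambda$. A consistent $\eta$ therefore remains consistent under the following choices:

- in case (a), $\eta(e)=h(e)$, provided $h(e)\in E$;
- in case (b), any $\eta(e)\in E$;
- in case (c), any $\eta(e)\in E$ with $2^{\eta(e)}=\eta(2^e)$.

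*Step 5: conclusion.* Let $W,j,\theta$ be given, and start from $\Gamma_1,\eta_j$. We first arrange $h(w)=\theta(w)$ for the least element $w$ of $W$ in each level.

Suppose $\exp^c(w)\in W_0$. We descend from this tower to $w$. Assume that $\exp^{i+1}(w)\in2^\Gamma$ has image $\exp^{i+1}(\theta(w))$, as coherence guarantees at the start. Then $u=\exp^i(w)$ lies in $\Gamma$, and $\eta(u)=\exp^i(\theta(w))$ is a power of two. If $\log u\in\Gamma$, then $u\in X(\Gamma)$ and $h(u)=\eta(u)$. Otherwise (c), with $e=\log u$, achieves this. For each remaining level use (b), with $e=\log w$ and $\eta(e)=\log\theta(w)$.

Now take any finite derivation of elements of $\langle W\rangle$ from $M$, $x$ and these least towers. We put its elements into $R(\Gamma)$ one by one, keeping their images in $M$.

- Sums and products need no extension.
- For $2^a$, use (a) unless $a\in\Gamma$ already. Either way $a\in X(\Gamma)$ afterwards, so $h(2^a)=2^{h(a)}$.
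- A new tower $z$ near an earlier element lies in $R(\Gamma)$, and hence in $2^\Gamma$ by (I). So $h(z)$ is positive and belongs to $Z$, and thus to $M$.

Consequently, evaluating a derivation at $x_j$ and $\theta$ gives $h$ of its result. Two derivations can be concatenated, so this value depends only on the result. This defines the required homomorphism, which agrees with $\theta$ on the rest of $W$ by coherence. Part 2 follows.

The spaces constructed do not depend on $j$ or $\theta$, and their levels are exactly those of $W$. Every new tower in $R(\Gamma)$ lies in $2^\Gamma$ by (I). This proves part 1. □

**Proof of Lemma 8.** Call $p$ *$l$-low* if $p+c\in\mathrm{Rg}_{l+1}$ for some standard $c\ge1$. If $p\ge3$ is $l$-low and itself belongs to $\mathrm{Rg}_{l+1}$, then $p$ and $l$ are standard. Indeed, $p+c\ge2p$, and $p+c\ge A_{l+1}(3)>l$.

*Heads.* For a link $(k,n,v)$ with $n\ne4$, we designate one end as its *head*. If $n\notin\mathrm{Rg}_{k+1}$, the head is $v$, with normal form $(k,n)$. Otherwise put $l=k+1$ and write $n=A_l(q)$, $v=A_l(q+1)$, where $q\ge3$.

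- If $q$ is not $l$-low, the head is $v$, with normal form $(l,q+1)$.
- If $q$ is $l$-low, the head is $n$. Its normal form is $(l,q)$, by the observation above and because $k,n$ are not both old.

Thus a link whose head $z$ has normal form $(l,p)$ is one of the following:

$$
\begin{array}{lll}
\text{(N)}&(l,\ p,\ z),&\\
\text{(U)}&(l-1,\ A_l(p-1),\ z),&\text{where } p\ge4 \text{ and neither } p-1 \text{ nor } p \text{ is } l\text{-low},\\
\text{(D)}&(l-1,\ z,\ A_l(p+1)),&\text{where } p \text{ is } l\text{-low}.
\end{array}
$$

The head is a new tower, since otherwise $l$, $p$ and the whole link would be old.

*Shortening.* A *junction* is the possibly empty stretch of shifts between two consecutive links. Suppose both links have their heads at their common junction. The heads are near, so they are equal and the total shift is zero. If the links are the same, they cancel.

Otherwise one link is (N) and the other is (U) or (D), since (U) and (D) exclude each other. Replace the pair by a shift and the link $(l,p-1,A_l(p-1))$ or $(l,p+1,A_l(p+1))$, respectively. This is a link because $l,p$ are not both old. By (1), the transport is unchanged. In every case the number of links decreases.

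*Parts 1 and 2.* Use induction on the number of links. A walk without links is a shift, and the claims are clear. If a junction is old, split the walk there.

Otherwise a link $(k,4,v)$ can occur only with its argument at an end of the walk. Replace it by $(k+1,3,v)$ and a shift. Since $A_{\kappa(k)}(4)=A_{\kappa(k)+1}(3)$, this does not affect whether the transport sends $a$ to $b$. Now every link has a head, and no head lies at an end of the walk. There are fewer junctions than links, so two heads share a junction and we can shorten. The argument for part 1 does not need $\kappa$.

*Part 3.* Regard the walk as cyclic, since moving its starting point conjugates the transport. No argument is 4, and shortening introduces no old element. Shorten as long as possible. If no link remains, we are done. Otherwise every junction contains exactly one head, so all links point the same way around the cycle. We show that this is impossible.

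Let $z$ be a new tower with normal form $(l,p)$. If $p$ is $l$-low, let $r(z)$ be the least element of $\mathrm{Rg}_{l+1}$ above $p$. Otherwise let $r(z)=p$. In either case $r(z)$ is near $p$. We claim that

$$z=A_k(q),\quad q\ge3,\quad q\in\mathrm{Rg}_{k+1}\quad\Longrightarrow\quad r(z)\le q.\tag{3}$$

Write $q=A_{k+1}(q_0)$, so that $z=A_{k+1}(q_0+1)$. If $q_0=2$, then $p=3$ and $r(z)=4=q$. If $q_0\ge3$, then $q>k$, so $q$ is nonstandard because $z$ is new. Now $p\le q_0+1\le\log q+1$ gives (3).

Consider a link from the junction containing the head $z$ to the next head $z'$. Let $(l',p')$ be the normal form of $z'$.

- In case (N), $p'$ is near $z$, which is nonstandard and at least $2^p$. Hence $r(z)<p'\le r(z')$.
- In case (U), $z=A_{l'}(p'-1)$. Either this is its normal form and $r(z)=p'-1$, or (3) applies. Again $r(z)<r(z')$.
- In case (D), $z=A_{l'}(p'+1)>z'$. Either this is its normal form and $r(z)=r(z')$, or (3) gives $r(z)\le p'+1=r(z')$.

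So all links of the cycle are of kind (D). But then the heads decrease strictly around it, a contradiction. □

**Proof of Theorem 9.** We show that there is $J\in\mathcal U$ such that, for $j\in J$, *every* equation over $M$ satisfied by $x$ is satisfied by $x_j$. This suffices. For an infinite triangular sequence, $x$ satisfies every $e_i$, whereas $x_j$ fails $e_j$.

*Constructions.* Take $W_0$ and $J_0$ from Lemma 6. A *construction* is a finite sequence of links $(k_i,n_i,v_i)$, for $i=1,\dots,s$, with $k_i,n_i\in\langle W_{i-1}\rangle$. Here $W_i=W_{i-1}\cup\{v_i\}$ if $v_i$ is new, and $W_i=W_{i-1}$ otherwise.

Partition $M^*$ into *units* as follows. The set $M$ is one unit. The elements near the towers of one level form a *tower unit*. Each remaining class of the nearness relation is a unit. Let $G_i$ be the graph on units in which each of the first $i$ links joins the units of its ends. Call step $i$

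- *fresh*, if $v_i$ is new and its level does not meet $W_{i-1}$;
- *closing*, if it is not fresh and the units of $n_i$ and $v_i$ are connected in $G_{i-1}$;
- *accidental*, otherwise.

*At most $|W_0|$ steps are accidental.* In a fresh step, Lemma 6(1) shows that the unit of $v_i$ is isolated in $G_{i-1}$ and differs from the unit of $n_i$. Hence the fresh and accidental steps form a spanning forest of $G_s$.

Any two elements of a tower unit are joined by shifts and links of index 0. A path whose interior vertices are tower units therefore gives a walk. By Lemma 8(1), a component of $G_s$ contains at most one unit that is not a tower unit. So the forest has at most as many edges as it touches tower units. By Lemma 6(1), their number is at most the number of levels of $W_s$. This is $|W_0|$ plus the number of fresh steps, which proves the bound.

*Choice of $J$.* Fix a construction with the greatest possible number of accidental steps. Say that a construction is *realized at $j$* if there is a coherent $\theta$ on its last set $W$ whose homomorphism satisfies

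$$h(v_i)=A(h(k_i),h(n_i))\quad\text{for every } i.$$

The fixed construction is realized at almost all $j\in J_0$. To see this, let $\theta$ take the $j$-th terms of representing sequences. It is coherent for almost all $j$. Each element of $\langle W\rangle$ is represented by its images under the resulting homomorphisms, by induction on its derivation. So the finitely many required equalities hold for almost all $j$. Let $J$ be the set of these indices.

*Every continuation is realized at every $j\in J$.* No further step is accidental. Suppose $\theta$ and $h$ realize the construction so far, with last set $W$. Add a link $(k,n,v)$ and put $v^\circ=A(h(k),h(n))$, which is a power of two. For a fresh step, setting $\theta(v)=v^\circ$ preserves coherence.

For a closing step, define the value $y$ required at $v$. If $v$ is old, put $y=v$. Otherwise $v=\exp^c(w)$ for some $w\in W$ and some standard integer $c$, possibly negative, and we put $y=\hat A_0^{\,c}(\theta(w))$. It suffices to show $y=v^\circ$. If $v$ is new, $\theta(v)=v^\circ$ is then a coherent extension.

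Take a simple path from the unit of $n$ to that of $v$ in the preceding graph, and use $\kappa=h$ for transport. We connect successive links of the path inside each unit other than $M$. In a tower unit, shift to the nearby towers and use links of index 0 between them. These towers lie in $\langle W\rangle$. In any other unit, use a shift. Along these connections and the earlier links, transport carries $h$-values to $h$-values. If $v$ is new, finish by passing through $w$ and then along links of index 0 to $v$, where the transported value is $y$.

If the path avoids $M$, we obtain a walk from $n$ to $v$ that transports $h(n)$ to $y$. Close it by crossing the new link backwards. Lemma 8(3) gives $\hat A_{h(k)}^{-1}(y)=h(n)$.

If the path meets $M$, it splits into a walk from $n$ to an old element $a$ and a walk from an old element $b$ to $v$. They transport $h(n)$ to $a$ and $b$ to $y$. Apply Lemma 8(2) to the walk from $b$ to $v$, back across the new link, and on to $a$. Again $\hat A_{h(k)}^{-1}(y)=h(n)$.

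Thus $y=v^\circ$ in both cases. Lemma 6(2) supplies the next homomorphism. It extends $h$, since the two agree on the generators.

*Transfer of equations.* Let $j\in J$, and let $x$ satisfy an equation over $M$. Process its applications $A(k,n)$ from the inside out, evaluated at $x$. If $k=0$, or $n\le2$, or both arguments are old, every homomorphism already respects the application. Otherwise append it to the construction as a link. A realization at $j$ then satisfies $h(t(x))=t(x_j)$ for every subterm $t$. Hence $x_j$ satisfies the equation. □

**Proof of Corollary 10.** Equations of bounded size have finitely many shapes, apart from the values of their constants. So the existence of a sequence of length $L$ as in the statement is a sentence $\Phi_L$, computable from $d,\gamma,L$.

Suppose $T$ refutes no $\Phi_L$. Introduce constant symbols for tuples $x_i$ and for tuples $a_i$ of $\gamma(i)$ parameters. For all $i<L$, add the axiom

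$$\bigvee_e\Big(\neg e(x_i,a_i)\wedge\bigwedge_{i<j<L}e(x_j,a_i)\Big),$$

where $e$ ranges over the shapes of size at most $\gamma(i)$. Every finite set of these axioms is consistent with $T$, so all of them hold in some model of $T$. For each $i$, one shape works for infinitely many $L$, and hence for all $j>i$. This contradicts Theorem 9.

A search through the proofs of $T$ therefore finds a refutation of some $\Phi_L$. Since $T$ is true in $\mathbb N$, this $L$ is as required. □

**Proof of Lemma 11.** Write $f(v_1,\dots,v_a)$ as the word consisting of $f$, the words of its arguments, and a closing bracket. The word of a context $K\ne\square$ is $u\square u'$ with $u,u'$ nonempty. The word of $K^n$ is $u^n\square u'^n$.

Give the symbols, including the bracket and the fixed special constants, distinct digits in some base $2^\beta$. The *code* of a word is $(\ell,b)$, where $\ell$ is $\beta$ times its length and $b$ is its value in that base. The code determines the word. Concatenation, and powers of nonempty words, have the codes

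$$(\ell+\ell',\ b\,2^{\ell'}+b')\qquad\text{and}\qquad\Big(n\ell,\ b\,\frac{2^{n\ell}-1}{2^\ell-1}\Big).$$

Represent $\ell$ as an integer and $b$ as a rational. Both operations are then computed by numerical terms.

Let $r\ge1$ bound the depth of the terms in $P$. We assign an *outline* and *data* to each value.

- The outline of a number $n$ is $\min(n,r+2)$, and its data is $n$.
- The outline of a term or context lists its positions of depth at most $r$, with their labels, and says which of their subtrees contain the hole. All special constants receive one common label. For each listed position, the data contain the code of the subterm, or the two codes of the subcontext if it is not $\square$.

We check that, for every operation, the outlines of the arguments determine the outline of the result and numerical terms for its data.

For $+$, $\cdot$ and constructors this is immediate. The value $A(m,n)$ does not depend on $m$ when $n\le2$. When $n\ge3$, it is at least $r+2$ as soon as $m$ or $n$ is.

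For $K[v]$, consider a position of depth at most $r$. At or below the hole of $K$, its subtree is a listed subtree of $v$. Strictly above the hole, it is a listed subcontext of $K$ filled with $v$, whose codes are concatenations. Elsewhere it is a listed subterm of $K$. The outline of $K$ tells which case applies.

For $K^n$, the case $K=\square$ is trivial, and $n\le r+1$ is handled by repeated filling. Otherwise use $K^n=K^{r+1}[K^{n-r-1}]$. The hole of $K^{r+1}$ is deeper than $r$. So the filling needs only the two codes of the whole context $K^{n-r-1}\ne\square$, and the formula for powers supplies them.

The type of a target term consists of its state and the outlines of its measures. Its vector represents their data, computed recursively by the terms just described and padded with zeros. This proves part 1.

For part 2, let $C$ be a clause of $Q$. A *match* consists of a clause $D$ of $P$ and, for each body atom of $D$, a choice of a body atom of $C$. It *succeeds* on an instance of $C$ if the head and the chosen atoms lie in $\mathcal D(\phi)$, and their images jointly form an instance of the corresponding atoms of $D$. An instance is not bad iff its head is outside $\mathcal D(\phi)$ or some match succeeds.

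Success requires conditions on states and labels, which the types decide. It also requires equal subterms at positions where $D$ has the same variable. These positions have depth at most $r$, so the equalities are equations between codes. The resulting finite disjunction of conjunctions is one equation.

The digits and $\beta$ enter only as constants. Numerals enter only as constants and through their outlines. Hence the number of types, the dimension and the sizes of all terms have bounds computable from $s$. □

**Proof of Theorem 12.** Suppose a clause $C$ has a bad instance. Choose one, $C\sigma$, for which the substituted terms have the least total size. Apply Lemma 11 with its special constants.

Suppose some $X\sigma$ has a chain of subterms $t_0=X\sigma,t_1,\dots,t_{L-1}$, each an immediate subterm of the preceding one. Let $x_i\in\mathbb N^{d+1}$ consist of the type $\tau_i$ and the vector of $t_i$.

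Consider replacing this occurrence of $t_i$ in $X\sigma$ by a term of type $\tau_i$ with vector $y$. Compose the terms of Lemma 11(1) along the $i$ steps to the root, treating the vectors of all other subterms and variables as constants. Substitute the result into the equation of Lemma 11(2). We obtain an equation $u_i(y)=u_i'(y)$, which holds iff the changed instance is not bad. Let $e_i(z,y)$ express

$$(u_i(y)-u_i'(y))\prod_{1\le\tau\le c,\ \tau\ne\tau_i}(z-\tau)=0.$$

Its size has a bound $\gamma(i)$ computable from $s$ and $i$.

The tuple $x_i$ fails $e_i$. For $j>i$, the tuple $x_j$ satisfies it. Either $\tau_j\ne\tau_i$, or replacing $t_i$ by $t_j$ gives a smaller instance, which is not bad. So we have a triangular sequence of length $L$, and Corollary 10 gives the bound $N(s)$.

Badness is invariant under permutations of the special constants. Up to these, there are finitely many instances within the bound, and each can be tested by evaluating $\phi$. Hence Algorithm 1 terminates and is correct. □

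**Proof of Corollary 13.** Let $\phi_1,\phi_2$ be the two mappings. For each target predicate $p$, take two copies and put $p_1(\bar X)\leftarrow p_2(\bar X)$ and $p_2(\bar X)\leftarrow p_1(\bar X)$ into $Q$. Let $P$ contain $q(\bar Y)\leftarrow q(\bar Y)$ for each source predicate $q$ used by either mapping. Define $\phi(p_i(\bar t))=\phi_i(p(\bar t))$. This mapping is arithmetical, by taking the product of the state sets and the union of the lists of measures. The size of $(P,Q,\phi)$ is computably bounded in $s$. The tuple $\bar t$ gives a bad instance of one of the two clauses for $p$ iff $\phi_1$ and $\phi_2$ disagree on $p(\bar t)$. Now apply Theorem 12. □

## References

1. M. H. Albert and J. Lawrence. A proof of Ehrenfeucht's conjecture. *Theoretical Computer Science*, 41:121–123, 1985.
2. C. Antić. On syntactically similar logic programs and sequential decompositions. arXiv:2109.05300, 2021.
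3. T. Arai, D. Fernández-Duque, S. Wainer and A. Weiermann. Predicatively unprovable termination of the Ackermannian Goodstein process. *Proceedings of the AMS*, 148:3567–3582, 2020.
4. M. Benedikt, T. Duff, A. Sharad and J. Worrell. Polynomial automata: zeroness and applications. In *Proceedings of LICS*, 2017.
5. A. Boiret, R. Piórkowski and J. Schmude. Reducing transducer equivalence to register automata problems solved by "Hilbert method". In *Proceedings of FSTTCS*, 2018.
6. J. L. Britton. The word problem. *Annals of Mathematics*, 77:16–32, 1963.
7. D. Cox, J. Little and D. O'Shea. *Ideals, Varieties, and Algorithms.* Springer, 1992.
8. L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Mathematica*, 54:187–195, 1985.
9. L. van den Dries and K. Schmidt. Bounds in the theory of polynomial rings over fields. A nonstandard approach. *Inventiones Mathematicae*, 76:77–91, 1984.
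10. E. Hrushovski. A new strongly minimal set. *Annals of Pure and Applied Logic*, 62:147–166, 1993.
11. A. G. Khovanskii. *Fewnomials.* American Mathematical Society, 1991.
12. D. Krob. The equality problem for rational series with multiplicities in the tropical semiring is undecidable. *International Journal of Algebra and Computation*, 4:405–425, 1994.
13. A. Macintyre. The laws of exponentiation. In *Model Theory and Arithmetic*, LNM 890, pages 185–197. Springer, 1981.
14. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
15. K. Sadohara and M. Haraguchi. Analogical logic program synthesis from examples. In *Proceedings of ECML*, 1995.
16. K. Sadohara and M. Haraguchi. Analogical logic program synthesis algorithm that can refute inappropriate similarities. In *Proceedings of ALT*, 1995.
17. H. Seidl, S. Maneth and G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. *Journal of the ACM*, 65(4), 2018.
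18. A. L. Semenov. Logical theories of one-place functions on the set of natural numbers. *Mathematics of the USSR-Izvestiya*, 22:587–618, 1984.
19. J.-C. Tougeron. Algèbres analytiques topologiquement noethériennes. Théorie de Khovanskii. *Annales de l'Institut Fourier*, 41:823–840, 1991.
20. B. Zilber. Pseudo-exponentiation on algebraically closed fields of characteristic zero. *Annals of Pure and Applied Logic*, 132:67–95, 2005.
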